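# Seller Exploration under Platform Entry: A Direct Proof of Index Optimality

Claude

*Autonomous unpublished manuscript*

## Abstract

A seller who discovers a successful product may lose it to the platform that hosts her. Seo, Wang, and Parkes show that if the platform commits to its entry delays, the seller's best response is a Gittins-index policy. Their proof compares her problem with an auxiliary bandit and then invokes the Gittins index theorem. We give a short proof that needs neither. It uses two facts: a discounted sum is largest when its terms are sorted, and the date on which a product is first tried is independent of that product's quality. The argument covers product-specific delays and transaction fees. Its equality cases also show that every optimal policy follows the indices.

## 1 Introduction

A platform that copies successful products limits how long a seller can profit from a discovery. In the Stackelberg model of Seo, Wang, and Parkes [8], the platform announces these limits, and the seller decides which products to develop and sell. Their main theoretical result [8, Proposition 2.1] is that she should follow the Gittins indices.

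The obstacle is that the countdown to entry keeps running while she sells something else, whereas the index theorem requires unused arms to stay frozen. The proof in [8] therefore builds a second problem with frozen countdowns, compares values across the two problems, and solves the second by the index theorem. It then checks that the solution carries back. This raises a question: *can the seller's problem be solved directly, with no bandit theory?*

***Contributions.*** We show that it can. We attach a ticket to each possible sale, so that no policy earns more in expectation than the tickets it collects. The index policy earns exactly that much, and it collects the tickets in decreasing order of value.

The simplification comes from one observation. After a product's first sale, every further sale pays at least its ticket. The total excess is therefore largest, on every sample path, when the product is sold without a break until entry. This single bound handles both interruptions and running countdowns. The proof uses no auxiliary decision problem, optimal stopping theory, or Bellman equation, and it relies on no outside result.

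### 1.1 Related Work

***Platform Entry.*** The model, the index formula, and the optimality result are due to [8]. We know of no other proof of that result.

***Proofs of the Index Theorem.*** The theorem of Gittins and Jones [4] has short proofs by Weber [11] and Tsitsiklis [9]. Weber's is the closest to ours: our tickets are his *prevailing charges*, written out for this model, and the idea of sorting them is his. His proof solves a stopping problem from each state of an arm. It then shows that the resulting sequence of fair games cannot be made profitable by interleaving it with other arms. A full proof along the route of [8] needs these arguments as well as the comparison of two problems. Step 2 below replaces all three.

***Costly Search.*** Kleinberg, Waggoner, and Weyl [5] prove Weitzman's rule [12] by capping each prize at its index; see also [1, 3]. Step 2 adapts their Lemma 1, including its use of independence, from a single undiscounted prize to a discounted stream that expires. Recent treatments of undiscounted search use regret comparisons [2] or Bellman verification [10]. Deadlines in general can defeat index rules [6], as can a mixture of frozen and decaying arms in related bandit models [7], so some feature of the entry model must be used. We use the fact that a countdown starts only on good news.

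## 2 The Single-Seller Problem with Platform Entry

### 2.1 The Model

***Products.*** There are $M$ products, all undeveloped at date $0$. Independently of the others, product $j$ is *good* with probability $p_j$ and *bad* otherwise. Its reward per sale is $r_j^g$ or $r_j^b$ accordingly, where $r_j^g>r_j^b\ge0$. The first sale costs $c_j\ge0$ and reveals the type.

***The Platform.*** The platform commits to a fee $\alpha\in[0,1]$ and delays $T_j\in\{1,2,\dots,\infty\}$. It takes over a good product $j$ exactly $T_j$ dates after its first sale. This includes all three policy classes of [8]. Put $g_j=(1-\alpha)r_j^g$ and $b_j=(1-\alpha)r_j^b$. Draw the types in advance, and define the net reward and lifetime of product $j$ by

$$
(R_j,L_j)=\begin{cases}(g_j,T_j)&\text{if $j$ is good},\\ (b_j,\infty)&\text{if $j$ is bad}.\end{cases}
$$

***The Seller.*** At each date $t=0,1,\dots$ the seller sells one product or idles. Let $\sigma_j\le\infty$ be the date of her first sale of $j$, which yields $R_j-c_j$. The product is *live* at dates $\sigma_j<t<\sigma_j+L_j$, when a sale yields $R_j$. After that it is *entered*. Selling an entered product yields nothing and changes nothing, so we count it as idling. The state of a live good product includes its countdown.

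A policy $\pi$ may use the whole observed history and a random seed independent of the types. Its value $V(\pi)$ is the expected total profit, discounted by $\gamma\in(0,1)$. We write $x^+=\max\{x,0\}$ and $\gamma^\infty=0$. All series below converge absolutely.

### 2.2 The Seller's Best Response

Let $A_j=\sum_{0\le s<T_j}\gamma^s$. The *index* of an undeveloped product is

$$
z_j=\max_{d\in\{1,\;1/(1-\gamma)\}}\frac{-c_j+p_jA_jg_j+(1-p_j)\,d\,b_j}{p_jA_j+(1-p_j)\,d}.\tag{1}
$$

A live product has index $R_j$, and idling has index $0$. These are the indices of [8, Appendix B.1], with rewards taken net of the fee. The two values of $d$ correspond to dropping and keeping a bad product. The third option in [8], not exploring, is our idle action. Appendix A checks that (1) agrees with the usual definition of the Gittins index, although the proof does not need this.

Each fraction in (1) is a weighted average of $g_j$ and $b_j$, less a nonnegative cost term. Hence $z_j\le g_j$. The inequality is strict if $c_j>0$, or if $p_j<1$ and $\alpha<1$.

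An *index policy* always takes an action of largest index. It breaks ties in favor of a live good product, and otherwise arbitrarily.

**Proposition 2.1.** *Fix any platform policy.*

*(a) Every index policy is optimal.*

*(b) Under an index policy, a product changes state only when it is sold. The products are therefore independent processes, each advanced only by its own sales.*

*(c) Almost surely, an optimal policy takes an action of largest index at every date. If $z_j<g_j$ for all $j$, the tie rule is unnecessary, and the optimal policies are exactly the index policies, up to null events.*

Parts (a) and (b) are the result of [8]; Section 2.3 comments on its wording. Part (c) is a converse.

**Proof.** We bound the value of the tickets collected, bound profit by tickets, and check that an index policy attains both bounds.

*Step 1 (Sorting the Tickets).* Give product $j$ a stack of $L_j$ tickets. The top one is worth $z_j$, and each of the others is worth $\min\{R_j,z_j\}$. Give idling an infinite stack of tickets worth $0$. Each action removes the top ticket of its stack. This is always possible, because $j$ is sold at most $L_j$ times. Tickets leave the stacks in no other way.

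Let $y_t$ be the value removed at date $t$. Let $w_0\ge w_1\ge\cdots$ be the values obtained by repeatedly removing a largest ticket from the whole collection. This sequence exists because there are finitely many distinct values, and it does not depend on the policy. For every $n$ we have $y_0+\dots+y_n\le w_0+\dots+w_n$. Multiplying by $(1-\gamma)\gamma^n$ and summing over $n$ gives

$$
\sum_t\gamma^ty_t\le\sum_t\gamma^tw_t,\tag{2}
$$

with equality exactly when

> **(I)** each ticket removed is a largest remaining ticket.

*Step 2 (Profit versus Tickets).* The profit from the first sale of $j$ exceeds its ticket by $R_j-c_j-z_j$. The profit from any later sale exceeds its ticket by $(R_j-z_j)^+\ge0$, and later sales occur only while $j$ is live. So the total discounted excess from $j$ is at most $\gamma^{\sigma_j}X_j$, where

$$
X_j=R_j-c_j-z_j+(R_j-z_j)^+\sum_{0<s<L_j}\gamma^s.
$$

Equality holds for all $j$ exactly when

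> **(II)** each product with $R_j>z_j$ is sold whenever it is live.

Since $z_j\le g_j$,

$$
\mathbb E X_j=\max_{d\in\{1,\;1/(1-\gamma)\}}\bigl[-c_j+p_jA_j(g_j-z_j)+(1-p_j)\,d\,(b_j-z_j)\bigr]=0,
$$

where the last equality is (1) with denominators cleared.

The seller learns nothing about the type of $j$ before selling it, so $\sigma_j$ is a function of her seed and the other types. It is thus independent of $X_j$, and $\mathbb E[\gamma^{\sigma_j}X_j]=0$. Summing over $j$ and using (2), we obtain

$$
V(\pi)\;\le\;\mathbb E\sum_t\gamma^ty_t\;\le\;\mathbb E\sum_t\gamma^tw_t,\tag{3}
$$

with equality throughout exactly when (I) and (II) hold almost surely.

*Step 3 (Attaining the Bound).* Follow an index policy. Call product $j$ a *keeper* if it is good or $R_j>z_j$. Call a date *clear* if no keeper is live and no entered product has tickets left. Date $0$ is clear.

At a clear date, each action's index equals its top ticket, which is a largest ticket in its stack. The policy therefore removes a largest remaining ticket. The next date is again clear, except possibly when the action is the first sale of a keeper $j$.

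In that case $R_j\ge z_j$, and $z_j$ is at least every other index and every remaining ticket. No other countdown is running, so the other indices stay fixed while $j$ is sold. Hence the policy sells $j$ for as long as it is live: either $R_j>z_j$, or $j$ is good and wins ties. Each of these sales removes a ticket worth $z_j$, which is still a largest one. If $L_j<\infty$, the sales empty the stack and date $\sigma_j+L_j$ is clear.

By induction, (I) and (II) hold on every path. So the policy attains the upper bound (3), which proves (a).

Only a live good product can change state without being sold, and we have just seen that such a product is always sold. Thus the state of $j$ after $n$ sales is the state it would reach after $n$ consecutive sales. This sequence of states depends only on the type of $j$, and the types are independent. This proves (b).

For (c), an optimal policy must also attain (3), so it satisfies (I) and (II) almost surely. By (II), each action not chosen at date $t$ has index equal to its top ticket. By (I), that ticket is at most $y_t$, which is at most the index of the chosen action. If $z_j<g_j$ for all $j$, then (II) also forces every live good product to be sold, so the policy is an index policy. In that case Step 3 never uses the tie rule. ∎

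### 2.3 An Illustration and the Scope of the Result

Take the two product types of [8, Table 1], with $\gamma=0.9$, no fee, and both delays equal to $8$. Suppose that A turns out bad and B good.

| Product | $c_j$ | $(g_j,b_j)$ | $p_j$ | $z_j$ (rounded) | Stack |
|---|---|---|---|---|---|
| A | 50 | (100, 50) | 0.5 | 77.6 | 77.6, 50, 50, … |
| B | 120 | (200, 0) | 0.2 | 55.6 | eight tickets of 55.6 |

The sorted sequence is $77.6$, then $55.6$ eight times, then $50$ forever. This is the seller's schedule: she tries A, sells B until the platform enters, and returns to A.

Three points about the statement deserve comment.

1. *Optimal play gives independence, but not conversely.* The statement in [8] says that independence is preserved "only if" the seller acts optimally. What its proof establishes, and what (b) and (c) state, is independence under optimal play. The literal reverse implication is false: idling forever freezes every product, yet it is suboptimal whenever some $z_j>0$.

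2. *The tie rule is needed at the boundary.* The proof in [8] uses $z_j<g_j$, which fails for a free product that is surely good. Take two such products with $g_j=1$ and $T_j=2$. The schedule $1,2,2$ always takes a largest index, but it earns $\gamma^3$ less than $1,1,2,2$.

3. *The initial state matters.* As in [8], all products start undeveloped. Suppose instead that one product pays $2$ and is on its last live date, while another is undeveloped with $p=1$, $g=4$, $c=1$, and $T=1$. Following the indices earns $3$. The opposite order earns $2+3\gamma$, which is larger when $\gamma>1/3$.

## 3 Discussion

The seller's optimal value is the expected discounted sum of the sorted tickets, and the platform's policy affects it only through the values and lengths of the stacks. Running countdowns cost her nothing further, because a countdown starts only when the product of largest index turns out to be good. She then has no reason to leave it before entry.

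The proof also shows what breaks with several sellers. A rival's exploration can reveal a product's type before a given seller first offers it, so the independence used in Step 2 is lost.

## A Agreement with the Gittins Index

Let $\rho_0,\rho_1,\dots$ be the profits from selling product $j$ at every date, starting from a given state. The Gittins index of that state is

$$
\Gamma=\sup_{\tau\ge1}\frac{\mathbb E\sum_{s<\tau}\gamma^s\rho_s}{\mathbb E\sum_{s<\tau}\gamma^s},
$$

where $\tau$ ranges over stopping times. A live product pays $R_j\ge0$ until entry and nothing afterward, so $\Gamma=R_j$. An entered product has $\Gamma=0$.

For an undeveloped product, the two fractions in (1) are the ratios for the rules "stop at entry or on bad news" and "stop at entry." Hence $\Gamma\ge z_j$. For the other direction, put $\lambda=z_j^+$. Comparing term by term gives, for every $\tau\ge1$,

$$
\sum_{s<\tau}\gamma^s(\rho_s-\lambda)\le X_j+z_j-\lambda.
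$$

Take expectations and use $\mathbb EX_j=0$. If $z_j\ge0$, this gives $\Gamma\le z_j$, so $\Gamma=z_j$. If $z_j<0$, it gives $\Gamma\le(1-\gamma)z_j<0$, so both indices rank the product below idling. The two definitions therefore yield the same policies.
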